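# SHARP EIGENVALUE DECAY FOR SLICED INVERSE REGRESSION WITH A LIPSCHITZ LINK AND NORMAL ERROR

Claude

*Autonomous unpublished manuscript*

Sliced inverse regression (SIR) detects its $k$th direction through the $k$th eigenvalue of $\mathrm{Cov}(\mathbb E(\mathbf x|Y))$. Let $Y=F(\mathbf x)+\sigma\varepsilon$, where $\mathbf x$ and $\varepsilon$ are independent and standard normal and $F$ is $L$-Lipschitz. We show that the supremum of this eigenvalue over all links and all dimensions is $\gamma^k$, up to factors polynomial in $k$, where $\gamma=(\sqrt{\sigma^2+2L^2}-\sigma)/(\sqrt{\sigma^2+2L^2}+\sigma)$. If $\mathbf x$ may be transformed as well as $Y$, the $k$th squared canonical correlation is at most $\{L^2/(L^2+\sigma^2)\}^k$, and a linear link gives equality. When the numbers of slices and of indices are small enough relative to the dimension $d$, it follows that $n\gg d$ observations let SIR find at most $(1+o(1))\log(n/d)/\log(1/\gamma)$ directions. A suitable link and suitable transformations of $Y$ attain this number.

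**1. Introduction.** A regression on a $d$-dimensional predictor $\mathbf x$ becomes manageable when the response $Y$ depends on only a few linear combinations $\boldsymbol\beta_1^{\mathsf T}\mathbf x,\dots,\boldsymbol\beta_m^{\mathsf T}\mathbf x$. Sliced inverse regression [Li (1991)] looks for them among the leading eigenvectors of

$$\boldsymbol\Lambda=\mathrm{Cov}(\mathbb E(\mathbf Z|Y)),\qquad \mathbf Z=\{\mathrm{Cov}(\mathbf x)\}^{-1/2}(\mathbf x-\mathbb E\mathbf x). \tag{1.1}$$

The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\boldsymbol\Lambda$ are the successive maxima of the projection index $\max_A\mathrm{Corr}^2(A(Y),\boldsymbol\beta^{\mathsf T}\mathbf Z)$.

Hsing and Carroll (1992) proved root $n$ asymptotic normality for an estimate with two points per slice. Zhu and Fang (1996) did so for a kernel estimate, with a limit that depends neither on the kernel nor, within a range, on the bandwidth. What then limits the method is the spectrum of $\boldsymbol\Lambda$. Its gaps are the denominators in Zhu and Fang's expansion of the eigenvectors, and the minimax risks of Lin, Li, Huang and Liu (2021) are inversely proportional to $n\lambda_m$. These results take the eigenvalues as given. We ask how large they can be.

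It has long been observed that SIR seldom finds more than a few directions. Huang, Tian and Lin (2023) gave an explanation for normal predictors and additive error: if the link is drawn from a Gaussian process, then $\lambda_m\le Ce^{-\theta m}$ with high probability. A statement about random links does not say what a favorable link can achieve.

In this paper we solve the extremal problem for the model

$$Y=F(\mathbf x)+\sigma\varepsilon, \tag{1.2}$$

where $\sigma>0$, $\varepsilon$ is standard normal and independent of $\mathbf x$, and $F$ is any $L$-Lipschitz function. For standard normal $\mathbf x$, the eigenvalues decay geometrically for every link, uniformly in $d$ and $m$, and we find the best ratio. We also prove an exact inequality for all the nonlinear canonical correlations of $\mathbf x$ and $Y$. The upper bounds extend to Lipschitz images of normal vectors, under the conditions of Section 2. Our assumptions differ from those of Huang, Tian and Lin, and we do not claim their theorem as a special case.

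The starting point is the form of the kernel estimate. Under (1.2), $\mathbb E(\mathbf Z|Y=y)$ is the population kernel smoother of $\mathbf Z$ on $F(\mathbf x)$, with normal kernel and bandwidth $\sigma$. Its numerator and denominator solve the heat equation in $\sigma^2$. We increase the bandwidth from zero and follow a weighted geometric mean of the squared norms of $k+1$ alternating pieces of the curve.

Two limiting cases of the exact inequality are known. For the first canonical correlation it follows from the Poincaré inequality; see Klartag and Ordentlich (2025) and the references there. As $\sigma\to0$ it reduces to the comparison of eigenvalues under contractions in Milman (2018). At positive $\sigma$ one faces a product of noncommuting operators, whose individual singular values are not controlled by the corresponding eigenvalues of the factors.

Our way past this difficulty borrows four ideas: Sturm's principle that heat flow creates no sign changes [cf. Angenent (1988)], the criticality of nodal partitions [cf. Berkolaiko, Kuchment and Smilansky (2012)], a convexity theorem of Brascamp and Lieb (1976), and exponential weights in energy estimates [Davies (1987)].

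Section 2 states the results and Section 3 contains three lemmas. The theorems are proved in Sections 4 to 6.

**2. Main results.** Define the $k$th canonical correlation $\rho_k$ by

$$\rho_k^2=\sup_{\dim V=k}\ \inf_{0\ne u\in V}\frac{\mathrm{Var}\,\mathbb E(u(\mathbf x)|Y)}{\mathrm{Var}\,u(\mathbf x)},$$

where $V$ ranges over linear spaces of centered square integrable functions of $\mathbf x$. An empty supremum is zero, and $\lambda_k=0$ for $k>d$. Restricting to linear $u$ shows that $\lambda_k\le\rho_k^2$. Put

$$\gamma=\frac{\sqrt{\sigma^2+2L^2}-\sigma}{\sqrt{\sigma^2+2L^2}+\sigma}.$$

The numbered conditions are collected in Remark 2.1.

THEOREM 2.1. *Under condition* 1 (*Lipschitz signal, normal error*), *for every* $k\ge1$,

$$\rho_k^2\le\left(\frac{L^2}{L^2+\sigma^2}\right)^k. \tag{2.1}$$

*Equality holds for every $k$ if $\mathbf x$ is standard normal and $F(\mathbf x)=Lx_1$.*

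SIR uses only linear functions of $\mathbf x$, and its eigenvalues decay strictly faster.

THEOREM 2.2. (i) *Under condition* 1 *and condition* 2 (*sub-Gaussian predictors*), *for every* $k\ge1$,

$$\lambda_k\le Ck^3\gamma^k, \tag{2.2}$$

*where $C$ depends only on $L/\sigma$ and the constant $K$ of condition* 2.

(ii) *Let $k\ge1$, $d\ge k+1$ and $\mathbf x\sim N(\mathbf 0,\mathbf I_d)$. There is an $L$-Lipschitz link in* (1.2), *depending on $k+1$ coordinates, for which*

$$\lambda_k\ge ck^{-4}\gamma^k, \tag{2.3}$$

*where $c>0$ depends only on $L/\sigma$.*

Now let $(\mathbf x_i,Y_i)$, $i=1,\dots,n$, be independent observations with $\mathbf x_i\sim N(\mathbf 0,\mathbf I_d)$, and let $\mathbf X$ have rows $\mathbf x_i^{\mathsf T}$. Sliced and kernel estimates of $\boldsymbol\Lambda$ have the form

$$\boldsymbol\Lambda_n=n^{-1}\mathbf X^{\mathsf T}\mathbf W\mathbf X,$$

where $\mathbf W$ is nonnegative definite and depends only on the responses. For slicing, $\mathbf W$ projects onto the span of the slice indicators. For the estimate of Zhu and Fang, $\mathbf W=\mathbf S^{\mathsf T}\mathbf S$ with $\mathbf S$ the smoother matrix.

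Let $s_1\ge s_2\ge\cdots$ be the cosines of the principal angles between the index space and the span of the $r$ leading eigenvectors of $\boldsymbol\Lambda_n$, with $s_j=0$ for $j>\min(m,r)$. Finding $j$ directions means that $s_j$ is close to 1. Put

$$k_n=\frac{\log(n/d)}{\log(1/\gamma)}.$$

THEOREM 2.3. *Fix $L$, $\sigma$ and $\delta\in(0,1)$, and let $d\to\infty$ and $n/d\to\infty$.*

(i) *Under condition* 3 (*normal predictors, Lipschitz link*) *and condition* 4 (*effectively few slices*), $s_j\to0$ *in probability whenever $j\ge(1+\delta)k_n$.*

(ii) *If $1\le k\le(1-\delta)k_n$ and $k<d$, there are a link satisfying condition* 3 *with $m=k+1$ and transformations $A_1,\dots,A_k$ such that $s_k\to1$ in probability. Here $r=k$, and $\mathbf W$ projects onto the span of the vectors $(A_l(Y_i))_{i\le n}$.*

REMARK 2.1. The conditions are as follows.

1. Model (1.2) holds, $\mathbf x$ is a function of a standard normal vector $\boldsymbol\xi$ of any finite dimension, and $F(\mathbf x)$ is an $L$-Lipschitz function of $\boldsymbol\xi$, with $L>0$.
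2. $\mathrm{Cov}(\mathbf x)$ is positive definite, and $(\mathbb E|\mathbf a^{\mathsf T}\mathbf Z|^q)^{1/q}\le K\sqrt q$ for all unit vectors $\mathbf a$ and all $q\ge2$.
3. Model (1.2) holds with $\mathbf x\sim N(\mathbf 0,\mathbf I_d)$, and $F$ is an $L$-Lipschitz function of $\mathbf B^{\mathsf T}\mathbf x$. The $m$ orthonormal columns of $\mathbf B$ span the index space. The link, $\mathbf B$ and $m$ may vary with $n$.
4. With probability tending to 1, the eigenvalues $w_1\ge w_2\ge\cdots$ of $\mathbf W$ satisfy $w_r>0$, $w_1\le\Gamma w_r$ and $\mathrm{tr}\,\mathbf W\le Hw_r$, where $\Gamma=(n/d)^{o(1)}$ and $H(m+\log n)=o(d)$.

Condition 3 implies conditions 1 and 2 with $K=1$. By Caffarelli (2000), condition 1 also covers every $L$-Lipschitz link when $\mathbf x$ has a density $e^{-V}$ with $\nabla^2V\ge\mathbf I$. For ordinary slicing, $\Gamma=1$ and $H$ is the number of slices.

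REMARK 2.2. For $L=2\sigma$ we have $\gamma=1/2$, and for $L=\sigma$ we have $\gamma=2-\sqrt3$. In the setting of Theorem 2.3, each further direction therefore asymptotically doubles, or nearly quadruples, the required sample size, even for the best link. This is a limit on first inverse moments. We claim no such limit for methods based on conditional variances or on forward regression, and we do not claim that the powers of $k$ in Theorem 2.2 are optimal.

REMARK 2.3. By Jensen's inequality, (2.1) and (2.2) persist when $Y$ is replaced by a function of $Y$ and of further independent noise. They thus cover transformed or discretized responses, and any independent error with a normal component. Some restriction on the link is necessary. If $\mathbf x$ is standard normal and $F$ takes widely separated constant values on the orthants, then all $d$ eigenvalues are close to $2/\pi$.

**3. Some lemmas.** Rescaling $Y$, we take $\sigma=1$ from now on. We write $\varphi_t$ for the $N(0,t)$ density, $\varphi=\varphi_1$, $\Phi$ for the distribution function of $\varphi$, and $N$ for a standard normal variable. A dot denotes differentiation in $t$ and a prime differentiation in space. The positive constants $c$ and $C$ may change from line to line.

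LEMMA 3.1. *Under condition* 1, *$S=F(\mathbf x)$ has the law of $h(N)$ for a nondecreasing $L$-Lipschitz function $h$. If $f_t$ is the density of $S+\sqrt t\,\varepsilon$, $t>0$, then $\zeta_t(y)=\Phi^{-1}(\int_{-\infty}^yf_t)$ satisfies $\zeta_t'\ge(L^2+t)^{-1/2}$.*

PROOF. By the Gaussian isoperimetric inequality [Borell (1975)], the $s$-neighborhood of a set of standard normal measure at least $\Phi(z)$ has measure at least $\Phi(z+s)$. Hence $h(z)=\inf\{y:P(S\le y)\ge\Phi(z)\}$ satisfies $h(z+s)\le h(z)+Ls$ for $s>0$. The variable $S+\sqrt t\,\varepsilon$ is a $\sqrt{L^2+t}$-Lipschitz function of a standard normal vector. It has a smooth positive density, and its function $h$ is $\zeta_t^{-1}$. □

For an open interval $J$, define

$$e(J)=\inf\left\{\int u'^2\varphi\Big/\int u^2\varphi:\ 0\ne u\in C_c^1(J)\right\}.$$

This quantity decreases as $J$ grows. The substitution $w=u\sqrt\varphi$ shows that it is the lowest Dirichlet eigenvalue of $-d^2/dz^2+z^2/4-1/2$ on $J$.

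LEMMA 3.2. *For each $k\ge1$ there are positive weights $\pi_0,\dots,\pi_k$ with sum* 1 *such that, for all $-\infty=a_0<a_1<\dots<a_{k+1}=\infty$,*

$$\sum_{j=0}^k\pi_j\,e\big((a_j,a_{j+1})\big)\ge k. \tag{3.1}$$

PROOF. Let $u$ be the $k$th Hermite polynomial, so that $-u''+zu'=ku$, normalized by $\int u^2\varphi=1$. Let $\mathbf a^*$ be the vector of its zeros, and let $\pi_j$ be the integral of $u^2\varphi$ over the $j$th interval that they determine. On each of these intervals $u$ is a Dirichlet eigenfunction of constant sign. The left side $E(\mathbf a)$ of (3.1) therefore satisfies $E(\mathbf a^*)=k$.

For a Schrödinger operator with a convex confining potential, the lowest Dirichlet eigenvalue is convex under Minkowski combination of domains [Brascamp and Lieb (1976), Theorem 6.2]. In our case this says that

$$e((1-\theta)J+\theta J')\le(1-\theta)e(J)+\theta e(J'),\qquad0\le\theta\le1.$$

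Thus $E$ is convex in $\mathbf a=(a_1,\dots,a_k)$.

Given $\mathbf b\in R^k$, choose $\chi\in C_c^\infty(R)$ with $\chi(a_j^*)=b_j$. For small $|s|$, the function $u_s=u\circ(\mathrm{id}+s\chi)^{-1}$ vanishes at the coordinates of $\mathbf a^*+s\mathbf b$. Let $N_j(s)$ and $D_j(s)$ be the integrals of $u_s^2\varphi$ and $(u_s'^2-ku_s^2)\varphi$ over its $j$th nodal interval. They are smooth in $s$, with $N_j(0)=\pi_j$ and $D_j(0)=0$. Moreover $\sum_jD_j(s)=O(s^2)$, because $u$ is an eigenfunction on the whole line. Hence

$$E(\mathbf a^*+s\mathbf b)\le k+\sum_j\pi_jD_j(s)/N_j(s)=k+O(s^2).$$

This holds for both signs of $s$. By convexity every directional derivative of $E$ at $\mathbf a^*$ vanishes, and $\mathbf a^*$ is a global minimum. □

The weights in (3.1) do not depend on the partition. This allows the inequality to be integrated along a flow in which the partition moves.

LEMMA 3.3. *Let $0<t_0<1$. Let $\Psi_t(y)$ be smooth on $[t_0,1]\times R$, and suppose that for some $C$,*

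$$-C\le\Psi_t(y)\le C+(|y|+C)^2/t,\qquad|\dot\Psi_t(y)|+|\Psi_t'(y)|\le C(1+y^2). \tag{3.2}$$

*Put $U_t=-\dot\Psi_t-\Psi_t'^2/4$. Suppose there are increasing bijections $\zeta_t$ of $R$ and a continuous function $c_t\ge0$ such that*

$$\int(w'^2+U_tw^2)\ge c_t\,e(\zeta_tJ)\int w^2 \tag{3.3}$$

*for every open interval $J$ and every $w\in C_c^1(J)$. Then*

$$\mathcal Kv=e^{\Psi_1/2}\{\varphi_{1-t_0}*(e^{-\Psi_{t_0}/2}v)\}$$

*is a contraction of $L^2(R)$. For $k\ge1$, every subspace of dimension $k+1$ contains a $v\ne0$ with*

$$\|\mathcal Kv\|^2\le Q\|v\|^2,\qquad Q=\exp\Big(-k\int_{t_0}^1c_t\,dt\Big). \tag{3.4}$$

PROOF. *Step* 1. *Decay on a nodal interval.* For $v\in C_c^\infty(R)$, put

$$g_t=\varphi_{t-t_0}*(e^{-\Psi_{t_0}/2}v),\qquad v_t=e^{\Psi_t/2}g_t.$$

Then $\dot g_t=g_t''/2$, and $g_t,g_t',g_t''$ are bounded by $C\exp\{-(|y|-C)_+^2/(2(t-t_0))\}$. Since $1/(t-t_0)\ge1/t+t_0$, (3.2) shows that $v_t,v_t',\dot v_t$ are $O(e^{-cy^2})$, uniformly in $t$. In particular $t\mapsto v_t$ is continuously differentiable in $L^2$.

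Let $I$ be a component of $\{v_t\ne0\}$. Integration by parts produces no boundary terms, so

$$2\int_I\dot v_tv_t=\int_I\{\dot\Psi_tv_t^2-e^{\Psi_t}(g_t'^2+\Psi_t'g_tg_t')\}=-\int_I(v_t'^2+U_tv_t^2).$$

Approximating $v_t1_I$ by functions in $C_c^1(I)$ and using (3.3), we get

$$2\int_I\dot v_tv_t\le-c_t\,e(\zeta_tI)\int_Iv_t^2. \tag{3.5}$$

Summing over $I$ shows that $\|v_t\|$ is nonincreasing. By density, $\mathcal K$ is a contraction.

*Step* 2. *A monotone functional.* For $v\in L^2(R)$, define

$$\mathcal M(v)=\max\prod_{j=0}^km_j(v)^{\pi_j},\qquad m_j(v)=\int_{a_j}^{a_{j+1}}\big((-1)^jv\big)_+^2,$$

where the maximum is over $-\infty=a_0\le a_1\le\dots\le a_{k+1}=\infty$. It is attained by compactness. The functional $\mathcal M$ is continuous on $L^2$, and $\mathcal M(v)\le\|v\|^2$.

Return to the flow of Step 1. Fix $t>t_0$ with $\mathcal M(v_t)>0$, and take maximizing points $a_1,\dots,a_k$. They are finite and distinct. They are also zeros of $v_t$, for otherwise a small move of $a_j$ would increase one of $m_{j-1},m_j$ and leave the other unchanged.

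Freeze these points. The set that contributes to $m_j(v_t)$ is a union of components of $\{v_t\ne0\}$ inside $J_j=(a_j,a_{j+1})$. By (3.5), the monotonicity of $e$ and Lemma 3.2,

$$\frac d{ds}\sum_j\pi_j\log m_j(v_s)\Big|_{s=t}\le-c_t\sum_j\pi_je(\zeta_tJ_j)\le-kc_t.$$

The frozen points are admissible at earlier times. Therefore

$$\log\mathcal M(v_{t-s})\ge\log\mathcal M(v_t)+kc_ts-o(s)\qquad\text{as }s\downarrow0.$$

The continuous function $\exp(k\int_{t_0}^tc_s\,ds)\,\mathcal M(v_t)$ thus has a nonpositive upper left derivative wherever it is positive. The same is trivially true where it vanishes. It is therefore nonincreasing, and by density

$$\mathcal M(\mathcal Kv)\le Q\,\mathcal M(v)\qquad\text{for all }v\in L^2(R). \tag{3.6}$$

The adjoint $\mathcal K^*$ has the same form as $\mathcal K$, with $\Psi_t$ replaced by $-\Psi_{1+t_0-t}$. This replaces $U_t$ by $U_{1+t_0-t}$. The new weight is bounded above, so the decay estimates of Step 1 still hold. Hence (3.6) holds for $\mathcal K^*$ as well.

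*Step* 3. *Singular values.* If the conclusion fails, then $\|\mathcal Kv\|^2\ge Q'\|v\|^2$ on some subspace of dimension $k+1$, with $Q'>Q$. The spectral subspace of $\mathcal K^*\mathcal K$ for $[Q',1]$ then has dimension at least $k+1$. By the polar decomposition, so does the corresponding subspace $\mathcal E$ for $\mathcal K\mathcal K^*$.

Elements of $\mathcal E$ lie in the range of $\mathcal K$, so they are continuous. Choose $y_0<\dots<y_k$ whose evaluation functionals are linearly independent on $\mathcal E$, and choose $v\in\mathcal E$ with $v(y_j)=(-1)^j$. Then $\mathcal M(v)>0$.

For every $l\ge1$ we can write $v=(\mathcal K\mathcal K^*)^lv^{(l)}$ with $\|v^{(l)}\|\le(Q')^{-l}\|v\|$. Applying (3.6) alternately to $\mathcal K$ and $\mathcal K^*$ gives

$$\mathcal M(v)\le(Q/Q')^{2l}\|v\|^2\to0,$$

a contradiction. □

**4. Proof of Theorem 2.1.** Fix $t_0\in(0,1)$. We apply Lemma 3.3 with $\Psi_t=-\log f_t$ and with the maps $\zeta_t$ of Lemma 3.1.

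Choose $C$ with $P(|S|\le C)\ge1/2$. Then $\frac12\varphi_t(|y|+C)\le f_t(y)\le(2\pi t_0)^{-1/2}$, which gives the first part of (3.2). Let $\langle\cdot\rangle$ denote expectation given $S+\sqrt t\,\varepsilon=y$. We have

$$\Psi_t'=\frac{\langle y-S\rangle}t,\qquad\dot\Psi_t=\frac1{2t}-\frac{\langle(y-S)^2\rangle}{2t^2}.$$

By Jensen's inequality,

$$\frac{\langle(y-S)^2\rangle}{2t}\le\log\big\langle e^{(y-S)^2/(2t)}\big\rangle=\Psi_t-\tfrac12\log(2\pi t).$$

This gives the second part of (3.2).

The heat equation for $f_t$ yields $U_t=(\sqrt{f_t})''/\sqrt{f_t}$. Write $w=\sqrt{f_t}\,(u\circ\zeta_t)$. Since $\zeta_t$ carries the density $f_t$ to $\varphi$, we have $\int w^2=\int u^2\varphi$. By integration by parts and Lemma 3.1,

$$\int(w'^2+U_tw^2)=\int(u'\circ\zeta_t)^2\zeta_t'^2f_t\ge\frac1{L^2+t}\int u'^2\varphi.$$

So (3.3) holds with $c_t=(L^2+t)^{-1}$, and

$$Q=\left(\frac{L^2+t_0}{L^2+1}\right)^k<1.$$

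Let $V$ be a $k$-dimensional space of centered functions of $\mathbf x$, and adjoin the constants. For $u$ in the enlarged space, put

$$v_t(y)=\mathbb E\{u(\mathbf x)\varphi_t(y-S)\}/\sqrt{f_t(y)}.$$

Then $v_1=\mathcal Kv_{t_0}$ and

$$\|v_t\|^2=\mathbb E\{\mathbb E(u(\mathbf x)|S+\sqrt t\,\varepsilon)\}^2\le\mathbb Eu^2.$$

If the linear map $u\mapsto v_{t_0}$ is injective, Lemma 3.3 provides a $u\ne0$ with $\|v_1\|^2\le Q\,\mathbb Eu^2$. Otherwise any nonzero element of its kernel has this property. Write $u=a+u_0$ with $a$ constant and $u_0\in V$. Then

$$a^2+\mathrm{Var}\,\mathbb E(u_0|Y)\le Q(a^2+\mathrm{Var}\,u_0).$$

Since $Q<1$, it follows that $u_0\ne0$ and $\mathrm{Var}\,\mathbb E(u_0|Y)\le Q\,\mathrm{Var}\,u_0$. Thus $\rho_k^2\le Q$, and letting $t_0\to0$ proves (2.1).

If $F(\mathbf x)=Lx_1$ with $\mathbf x$ standard normal, then $(x_1,Y)$ is bivariate normal with squared correlation $L^2/(L^2+1)$. Conditional expectation maps the $j$th Hermite polynomial of $x_1$ to that of the standardized $Y$, multiplied by the $j$th power of the correlation. The span of the polynomials of degrees $1,\dots,k$ gives equality. □

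**5. Proof of Theorem 2.2.** Steps 1 to 4 prove (i), and Steps 5 and 6 prove (ii). Constants depend only on $L$ and $K$. Put

$$\tau=(1+2L^2)^{-1/2},\qquad\kappa=\sqrt{1-\tau^2},\qquad b=L^{-2}=2\tau^2/\kappa^2,$$

so that $\gamma=(1-\tau)/(1+\tau)$. Shifting $Y$, assume that $h(0)=0$ in Lemma 3.1. Since $\lambda_1\le1$, it suffices for (i) to bound $\lambda_{k+1}$ for $1\le k<d$.

*Step* 1. *Construct a stronger weight.* For $0\le t\le1$, define

$$r_t=\{(1+bt)^2-\tau^2(1+b)^2t^2\}^{1/2},\qquad\omega_t=\tau(1+b)/r_t^2.$$

These functions are smooth and positive. Direct calculation gives

$$\ddot r_t=-\omega_t^2r_t,\quad r_0=1,\quad\dot r_0=b,\quad r_1=\frac{1+\tau^2}\kappa,\quad\frac{\dot r_1}{r_1}=\frac{\tau^2}{1+\tau^2}. \tag{5.1}$$

In particular $r_t$ is concave and increasing. The substitution $u=\tau(1+b)t/(1+bt)$ gives

$$2\int_0^1\omega_t\,dt=2\,\mathrm{artanh}\,\tau=\log(1/\gamma). \tag{5.2}$$

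For $t>0$ and real $x,y$, put

$$\mathcal A_t(x,y)=\frac{\dot r_t}{r_t}y^2-bx^2+\frac{(y/r_t-x)^2}{\int_0^tr_s^{-2}\,ds}.$$

Differentiation and (5.1) show that

$$\partial_t\mathcal A_t+\tfrac14(\partial_y\mathcal A_t)^2=-\omega_t^2y^2. \tag{5.3}$$

For a path $p_s=r_su_s$ we have $\dot p^2-\omega^2p^2=\frac d{ds}(r\dot ru^2)+r^2\dot u^2$. By the Cauchy–Schwarz inequality, $\mathcal A_t(x,y)\le\int_0^t(\dot p^2-\omega^2p^2)\,ds$ for every path from $x$ to $y$. The straight path has $\int_0^tp^2\ge ty^2/4$, so

$$\mathcal A_t(x,y)\le(y-x)^2/t-cty^2. \tag{5.4}$$

Set $t_0=1/(k+1)$ and $M=\{4+4k\log(1/\gamma)\}^{1/2}$, and define $\Psi$ by

$$e^{-\Psi_t(y)}=\int_{-M}^M\exp\{-z^2-\mathcal A_t(h(z),y)\}\,dz.$$

We check (3.2), whose constant may depend on $k$ because it does not enter (3.4). The lower bound follows from $bh(z)^2\le z^2$ and $\dot r_t>0$. The upper bound follows from (5.4). The derivatives $\dot\Psi_t$ and $\Psi_t'$ are averages of $\partial_t\mathcal A_t$ and $\partial_y\mathcal A_t$ under one probability measure on $[-M,M]$, so they are $O(1+y^2)$.

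The last observation, together with (5.3) and Jensen's inequality, also gives $U_t(y)\ge\omega_t^2y^2$. After rescaling, (3.3) holds with $\zeta_t(y)=\sqrt{2\omega_t}\,y$ and $c_t=2\omega_t$. By (5.2) and the choice of $t_0$, Lemma 3.3 applies with

$$Q\le C\gamma^k. \tag{5.5}$$

*Step* 2. *Compare the final weight with the density of $Y$.* We show that

$$e^{-\Psi_1}\le(2\pi/\kappa)f_1. \tag{5.6}$$

Write $x=h(z)$, $\tilde x=h(\kappa z)$ and $\nu=(1+\kappa)/(2+\kappa)$. Since $\nu^{-1}+\kappa/(1+\kappa)=2$, the Cauchy–Schwarz inequality and the Lipschitz property of $h$ give

$$\tfrac12(y-\tilde x)^2\le\nu(y-x)^2+\frac{1+\kappa}\kappa(x-\tilde x)^2\le\nu(y-x)^2+\tfrac12\kappa(1-\kappa)z^2.$$

Using $z^2\ge bx^2$, we obtain

$$z^2+\mathcal A_1(x,y)-\tfrac12\kappa^2z^2-\tfrac12(y-\tilde x)^2\ge(1-\kappa/2)bx^2+\mathcal A_1(x,y)-\nu(y-x)^2. \tag{5.7}$$

By (5.1) and (5.2),

$$\mathcal A_1(x,y)=\frac{\tau^2y^2}{1+\tau^2}-bx^2+\frac{\tau\,(y-r_1x)^2}{(1+\tau^2)\,\mathrm{artanh}\,\tau}.$$

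Comparing coefficients, one also finds

$$\frac{\kappa b}2x^2+\nu(y-x)^2-\frac{\tau^2y^2}{1+\tau^2}=\frac{\kappa\nu}{1+\tau^2}(y-r_1x)^2.$$

The right side of (5.7) therefore equals

$$\frac1{1+\tau^2}\left(\frac\tau{\mathrm{artanh}\,\tau}-\kappa\nu\right)(y-r_1x)^2.$$

This is nonnegative, because $\nu<1$ and $\mathrm{artanh}\,\tau\le\sinh(\mathrm{artanh}\,\tau)=\tau/\kappa$. Consequently

$$e^{-\Psi_1(y)}\le2\pi\int\varphi(\kappa z)\varphi(y-h(\kappa z))\,dz,$$

which is (5.6).

*Step* 3. *Bound the initial norm.* For a unit vector $\mathbf a$, let $u(z)=\mathbb E(\mathbf a^{\mathsf T}\mathbf Z|S=h(z))$. By condition 2 and Jensen's inequality, $\|u(N)\|_q\le K\sqrt q$ for $q\ge2$.

Let $D=1_{\{|N|\le M\}}/\varphi(N)$ and $q=M^2$. Hölder's inequality gives

$$\int_{-M}^Mu^2\,dz=\mathbb E\{u(N)^2D\}\le\|u(N)\|_{2q}^2\|D\|_1^{1-1/q}\|D\|_\infty^{1/q}\le CM^3.$$

Put

$$g_t(y)=\int_{-M}^Mu(z)\varphi(z)\varphi_t(y-h(z))\,dz,\qquad v_t=e^{\Psi_t/2}g_t.$$

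By the Cauchy–Schwarz inequality and (5.4),

$$g_t(y)^2\le\frac{CM^3}t\int_{-M}^Me^{-z^2-(y-h(z))^2/t}\,dz\le\frac{CM^3}t\,e^{-cty^2}e^{-\Psi_t(y)}.$$

Hence

$$\|v_{t_0}\|^2\le CM^3t_0^{-3/2}\le Ck^3. \tag{5.8}$$

*Step* 4. *Conclude the upper bound.* The function $v_{t_0}$ is linear in $\mathbf a$, and $v_1=\mathcal Kv_{t_0}$. As in Section 4, every $(k+1)$-dimensional subspace of $R^d$ contains a unit vector $\mathbf a$ for which $\|v_1\|^2\le Q\|v_{t_0}\|^2$. For this vector, (5.5), (5.6) and (5.8) give

$$\int g_1^2/f_1\le Ck^3\gamma^k.$$

The discarded part of $u$ satisfies

$$\mathbb E\{u(N)^21_{\{|N|>M\}}\}\le\|u(N)\|_4^2\,P(|N|>M)^{1/2}\le Ce^{-M^2/4}\le C\gamma^k.$$

Conditional expectation is an $L^2$ contraction, so

$$\mathbf a^{\mathsf T}\boldsymbol\Lambda\mathbf a\le2\int g_1^2/f_1+C\gamma^k\le Ck^3\gamma^k.$$

The max–min formula for $\lambda_{k+1}$ proves (2.2).

*Step* 5. *Choose the inverse regression curve.* Fix $k\ge1$, and put

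$$\alpha=\frac1{2k},\qquad\ell=L\,\frac{1-\alpha}{1+3\alpha}\in[L/5,L].$$

Let $\gamma_\ell$ be $\gamma$ with $L$ replaced by $\ell$. Since $L-\ell\le C/k$, we have $\gamma_\ell^k\ge c\gamma^k$.

Consider the operator on $L^2(R)$ given by

$$\mathcal T\psi(y)=\varphi_{1+\ell^2}(y)^{-1/2}\int\psi(z)\varphi(z)\varphi(y-\ell z)\,dz.$$

Its kernel is a constant times

$$\exp\left\{-\frac{1+\ell^2}2z^2+\ell zy-\frac{1+2\ell^2}{4(1+\ell^2)}y^2\right\}.$$

For the orthonormal Hermite functions $H_i$, which are uniformly bounded, Mehler's formula reads

$$\sum_{i\ge0}\theta^iH_i(z)H_i(y)=\frac1{\sqrt{\pi(1-\theta^2)}}\exp\left\{\frac{4\theta zy-(1+\theta^2)(z^2+y^2)}{2(1-\theta^2)}\right\}.$$

The two kernels are proportional after rescaling $z$ and $y$, provided that $2\theta/(1+\theta^2)=\{2\ell^2/(1+2\ell^2)\}^{1/2}$. The solution in $(0,1)$ is $\theta=\gamma_\ell^{1/2}$. Thus $\mathcal T$ has singular values $c_\ell\gamma_\ell^{i/2}$, $i\ge0$, and its singular functions are rescaled Hermite functions. The constant $c_\ell$ and the scale factors are bounded above and below for $\ell\in[L/5,L]$.

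In the span of the first $k+1$ right singular functions, choose orthonormal $\psi_1,\dots,\psi_k$ with $\int\psi_j\varphi=0$. Pointwise we have $\sum_j\psi_j^2\le Ck$, so $\sum_j|\psi_j|\le C_0k$ for some $C_0$ depending only on $L$. Moreover,

$$\Big\|\mathcal T\sum_ja_j\psi_j\Big\|^2\ge c\gamma^k|\mathbf a|^2,\qquad\mathbf a\in R^k. \tag{5.9}$$

*Step* 6. *Realize the curve by a Lipschitz link.* Call the first $k+1$ coordinates $x_0$ and $\mathbf w=(x_1,\dots,x_k)$. Put

$$\eta=\frac\alpha{C_0k},\qquad\Delta(z,\mathbf w)=\eta\sum_{j=1}^k\psi_j(z)\sin x_j.$$

Then $|\Delta|\le\alpha$, $|\nabla_{\mathbf w}\Delta|\le\alpha$ and $\int\Delta(z,\mathbf w)\varphi(z)\,dz=0$. Define a smooth function $G=G(x_0,\mathbf w)$ by

$$\int_{-\infty}^G\{1+\Delta(z,\mathbf w)\}\varphi(z)\,dz=\Phi(x_0), \tag{5.10}$$

and let $F=\ell G$.

By (5.10), both $\Phi(x_0)/\Phi(G)$ and $\{1-\Phi(x_0)\}/\{1-\Phi(G)\}$ lie in $[1-\alpha,1+\alpha]$. The function $I=\varphi\circ\Phi^{-1}$ is concave and vanishes at 0 and 1. Hence $I(p)/p$ decreases and $I(p)/(1-p)$ increases, so $\varphi(x_0)/\varphi(G)$ lies between these two ratios. This gives

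$$1-\alpha\le\varphi(x_0)/\varphi(G)\le1+\alpha. \tag{5.11}$$

We also have

$$\left|\int_{-\infty}^G\nabla_{\mathbf w}\Delta\,\varphi\,dz\right|\le\alpha\min\{\Phi(G),1-\Phi(G)\}\le2\alpha\varphi(G).$$

Differentiating (5.10) now gives $|\nabla G|\le(1+3\alpha)/(1-\alpha)$. Therefore $F$ is $L$-Lipschitz.

For standard normal $\mathbf x$, the conditional density of $G$ given $\mathbf w$ is $(1+\Delta)\varphi$. Since $\mathbb E\sin N=0$ and $\mathbb EN\sin N=e^{-1/2}$, the variable $G$ is exactly standard normal, and

$$\mathbb E(x_j|G)=\eta e^{-1/2}\psi_j(G),\qquad j=1,\dots,k.$$

For every unit vector $\mathbf a\in R^k$, (5.9) yields

$$\mathrm{Var}\,\mathbb E(\mathbf a^{\mathsf T}\mathbf w|Y)=\eta^2e^{-1}\Big\|\mathcal T\sum_ja_j\psi_j\Big\|^2\ge ck^{-4}\gamma^k.$$

This proves (2.3). □

**6. Proof of Theorem 2.3.** For (i), it suffices to take $j=\lceil(1+\delta)k_n\rceil$, and we may assume $j\le m$. Work on the event of condition 4, which depends only on the responses. On this event $r\le H=o(d)$, and also $m=o(d)$.

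Let $\mathbf V$ contain $r$ leading orthonormal eigenvectors of $\mathbf W$, and let $\mathbf B_\perp$ complete $\mathbf B$ to an orthogonal matrix. The matrix $\mathbf X\mathbf B_\perp$ is independent of the responses. Hence $\mathbf B_\perp^{\mathsf T}\mathbf X^{\mathsf T}\mathbf V$ is a $(d-m)\times r$ matrix of independent standard normal entries. Its smallest singular value is at least $\sqrt{d-m}-\sqrt r-t$ with probability at least $1-e^{-t^2/2}$ [Davidson and Szarek (2001), Theorem II.13]. Since $\mathbf W\ge w_r\mathbf V\mathbf V^{\mathsf T}$, the $r$th eigenvalue $\mu_r$ of $\mathbf X^{\mathsf T}\mathbf W\mathbf X$ is at least $w_rd/2$ with probability tending to 1.

The range of $\boldsymbol\Lambda$ lies in the index space. Let $\mathbf P$ project onto the orthogonal complement, within that space, of $j-1$ leading eigenvectors of $\boldsymbol\Lambda$. Let $\hat{\mathbf P}$ project onto the estimated space. We have $\hat{\mathbf P}\le\mathbf X^{\mathsf T}\mathbf W\mathbf X/\mu_r$, so

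$$s_j^2\le\mathrm{tr}(\mathbf P\hat{\mathbf P})\le\mathrm{tr}(\mathbf P\mathbf X^{\mathsf T}\mathbf W\mathbf X)/\mu_r.$$

Given the responses, the $\mathbf x_i$ are independent. The conditional mean of the last trace is therefore at most

$$w_1\sum_{i=1}^n|\mathbf P\,\mathbb E(\mathbf x_i|Y_i)|^2+(\mathrm{tr}\,\mathbf W)\max_i\mathbb E(|\mathbf B^{\mathsf T}\mathbf x_i|^2\,|\,Y_i).$$

The sum has expectation $n\sum_{i\ge j}\lambda_i\le Cnj^3\gamma^j$, by (2.2). The maximum has expectation at most $\mathbb E\max_i|\mathbf B^{\mathsf T}\mathbf x_i|^2\le2m+4\log n$, by the moment generating function of $\chi^2_m$ at $1/4$. Consequently

$$s_j^2=O_p\left(\Gamma\frac ndj^3\gamma^j+\frac{H(m+\log n)}d\right)=o_p(1).$$

For (ii), take the link of Step 6. Let $\chi_1,\dots,\chi_k$ be an orthonormal basis of the span of the $\mathcal T\psi_j$. Put $A_l=\chi_l/\sqrt{\varphi_{1+\ell^2}}$ and $\mathbf A=(A_1,\dots,A_k)^{\mathsf T}$, and define

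$$\mathbf D=\mathbb E\{\mathbf x\mathbf A(Y)^{\mathsf T}\},\qquad\hat{\mathbf D}=n^{-1}\sum_i\mathbf x_i\mathbf A(Y_i)^{\mathsf T}.$$

The columns of $\mathbf D$ lie in the index space. Its rows for $x_1,\dots,x_k$ have entries $\eta e^{-1/2}\int(\mathcal T\psi_j)\chi_l$. By (5.9), its smallest squared singular value is at least $ck^{-4}\gamma^k$.

By (5.11), $x_0^2\le G^2+2\log2$. The conditional density of $\mathbf w$ given $G$ is at most twice the normal density. Since $(G,Y)$ is bivariate normal, it follows that $\mathbb E(|\mathbf x|^2|Y)\le C(d+Y^2)$. Using $\int y^2H_i^2=i+1/2$ and $k<d$, we obtain for the Frobenius norm

$$\mathbb E\|\hat{\mathbf D}-\mathbf D\|^2\le\frac Cn\int(d+y^2)\sum_l\chi_l(y)^2\,dy\le\frac{Ckd}n.$$

The ratio of this bound to the smallest squared singular value of $\mathbf D$ is at most $Ck^5\gamma^{-k}d/n$, which tends to zero. With probability tending to 1, $\hat{\mathbf D}$ therefore has rank $k$, and the largest angle between a vector in its range and the index space is $o_p(1)$. This range equals the range of $\mathbf X^{\mathsf T}\mathbf W\mathbf X$, so $s_k\to1$ in probability. □
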